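# The Number of Humps of an Augmentation Preconditioner Along the Central Path

Claude

*Autonomous unpublished manuscript*

## Abstract

When the augmentation preconditioner of Rees and Greif is used in an interior point method with a fixed weight matrix, the MINRES iteration count has been observed to rise and then fall, forming a "hump". We determine how often the underlying spectral event can recur. Consider feasible iterates in a wide neighborhood of the central path of a linear program with $m$ equations and $n$ variables. A hump has height $q<m$ if the number of unclustered eigenvalues rises by at least $q$ and then falls by at least $q$. For fixed $m$, neighborhood and weight matrix, the largest possible number of such humps is
$$\Theta\big(n^{\lfloor (m-q+1)/2\rfloor}\big),$$
provided each rise and each fall reduces the duality gap by a fixed power of $n$. If only a constant reduction is required, the estimate holds up to a factor $\log n$. In the extremal examples, the worst-case MINRES count in exact arithmetic alternates between at most $2$ and at least $q+2$. Badly scaled variants do the same when the weight is updated using the maximum, mean or median of the diagonal of the (1,1) block.

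## 1 Introduction

An interior point method solves a sequence of saddle point systems, and a preconditioner for it has to perform well over the whole sequence. The spectrum of a single preconditioned system is often well understood. Much less is known about how that spectrum can evolve during a run.

We consider the linear programming (LP) problem and its dual,
$$\min\{c^Tx:\ Ax=b,\ x\ge 0\},\qquad \max\{b^Ty:\ A^Ty+z=c,\ z\ge0\}.$$
Here $A$ is $m\times n$, has rank $m<n$, and has columns $a_j$. Both problems are assumed strictly feasible. At a strictly feasible point, the step matrix and the augmentation preconditioner are
$$\mathcal A=\begin{pmatrix}D&A^T\\A&0\end{pmatrix},\qquad \mathcal M=\begin{pmatrix}D+A^TW^{-1}A&0\\0&W\end{pmatrix},$$
where $D=\operatorname{diag}(z_j/x_j)$ and the weight matrix $W$ is symmetric positive definite.

Rees and Greif [9], building on Greif and Schötzau [6], proposed $\mathcal M$ because the eigenvalues of $\mathcal M^{-1}\mathcal A$ cluster at $\pm1$ as $D$ approaches a matrix of nullity $m$. With a fixed weight $W=\gamma I$, they observed a hump in the MINRES count before the final fast iterations. They flattened it experimentally by taking $1/\gamma$ to be a statistic of the diagonal of $D$. They also suggested switching to $\mathcal M$ late in a run. Later analyses of augmentation, such as those of Morini, Simoncini and Tani [8] and of Bradley and Greif [5], give spectral results for individual systems.

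In this paper we ask how many times the clustering can be gained and lost. For a fixed weight and feasible iterates in a wide neighborhood, with suitably separated duality gaps, we find the exact exponent of $n$ for every height $q<m$. Each two additional eigenvalues in a hump cost one power of $n$. The upper bound concerns the number of unclustered eigenvalues. The examples also control iteration counts, for worst-case right-hand sides.

The closest earlier work concerns the geometry of the central path. Allamigeon, Benchimol, Gaubert and Joswig [1] constructed paths with exponentially many turns, and Allamigeon, Gaubert and Vandame [3] obtained $2^m-1$ segments from $2m$ inequalities. Our examples use an $N$-fold version of the doubling recursion of [1], in the spirit of the deformed products of Amenta and Ziegler [4].

In the other direction, Allamigeon, Dadush, Loho, Natura and Végh [2] bound the number of straight pieces of the path by the lengths of shadow vertex paths. These lengths are in turn limited by McMullen's upper bound theorem [7]. Such bounds count all turns, so they cannot give an exponent below $\lfloor m/2\rfloor$. Our main new tool, Theorem 2, shows that faces of small codimension alone control the dual level sets in all but a prescribed number of directions. The idea of charging events to the lowest and highest points of faces comes from Seidel's proof of the asymptotic upper bound theorem [11].

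Section 2 defines humps, states the main result, and relates the spectrum to the dual level sets. Section 3 proves the upper bound. Section 4 gives the examples and treats updated weights. Section 5 contains concluding remarks.

## 2 The Preconditioned Spectrum

### 2.1 Humps

A strictly feasible point $p=(x,y,z)$ has duality gap $g(p)=x^Tz=c^Tx-b^Ty$. For $\omega\ge1$, the wide neighborhood [12] is
$$\mathcal N(\omega)=\{p\text{ strictly feasible}:\ x_jz_j\ge g(p)/(n\omega)\text{ for all }j\}.$$
The central path is $\mathcal N(1)$. It contains a point of every positive gap.

Let $S=AD^{-1}A^T$, and let $\theta_1\ge\dots\ge\theta_m>0$ be the eigenvalues of $S^{-1}W$. The spectrum of $\mathcal M^{-1}\mathcal A$ consists of $1$, with multiplicity $n$, and
$$\lambda_i=-\frac1{1+\theta_i},\qquad i=1,\dots,m.$$
Indeed, substitution verifies the eigenvectors $(v,W^{-1}Av)$ and $(\lambda_i\theta_iD^{-1}A^Tw,\ w)$, where $Ww=\theta_iSw$.

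Fix a tolerance $\tau\in(0,1)$. Let $\nu(p)$ be the number of *unclustered* eigenvalues, meaning those in $(-1+\tau,0)$. Equivalently, $\nu(p)$ counts the $\theta_i$ that exceed $\bar\theta=\tau/(1-\tau)$.

Given $\rho>1$, we say that an LP has *$H$ humps of height $q$* if there are points $p_0,\dots,p_{2H}\in\mathcal N(\omega)$ such that
$$g(p_{i+1})\le g(p_i)/\rho\quad(0\le i<2H),\qquad \nu(p_i)\ge\nu(p_{i\pm1})+q\quad(i\text{ odd}).$$
Let $H^*$ be the supremum of $H$ over all LPs of size $m\times n$ and all fixed weight matrices $W$.

**Theorem 1.** *Let $1\le q<m$, $k=\lfloor(m-q+1)/2\rfloor$, $n\ge m+3k$ and $N=\lfloor(n-m)/k\rfloor-1$. For all $\omega\ge1$, $\rho>1$ and $\tau\in(0,1)$,*
$$\Big\lfloor \frac{N^k}2\Big\rfloor\ \le\ H^*\ \le\ C\,m^2\Big(1+\frac{\log(n\omega)}{\log\rho}\Big)\sum_{i=0}^k\binom ni ,$$
*where $C$ is an absolute constant.*

For fixed $m$ and $\omega$, and $\rho\ge n^{\epsilon}$ with $\epsilon>0$ fixed, this gives $H^*=\Theta(n^k)$. Humps of height $m-1$ or $m-2$ can then occur $\Theta(n)$ times, those of height $m-3$ or $m-4$ can occur $\Theta(n^2)$ times, and so on. For fixed $\rho$, the two bounds differ by a factor $O(\log n)$.

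### 2.2 The Dual Level Sets

Replacing $(A,b,y)$ by $(W^{-1/2}A,W^{-1/2}b,W^{1/2}y)$ preserves $x$, $z$ and the $\theta_i$. We may therefore assume $W=I$. We also translate $y$ so that $0$ is dual optimal. For $g>0$ put
$$Q=\{y:A^Ty\le c\},\qquad \varphi(y)=-b^Ty,$$
$$Q_g=\{y\in Q:\varphi(y)\le g\},\qquad\Delta_g=Q_g-Q_g .$$
Then $\varphi\ge0$ on $Q$. By strict feasibility, $Q_g$ is compact and has nonempty interior. Hence $\Delta_g$ is the unit ball of a norm $|\cdot|_g$. Since $0\in Q_g$, we have $Q_g\subset\Delta_g$ and
$$|w|_{g'}\le|w|_g\le\frac{g'}g|w|_{g'}\quad(g\le g'),\qquad|\varphi(w)|\le g|w|_g.\tag{1}$$

For a symmetric convex body $\Gamma$, let $\operatorname{rad}_i\Gamma$ be the largest radius of an $i$-dimensional Euclidean ball centered at $0$ and contained in $\Gamma$. Let $\mathcal E(P)$ be the image of the unit ball under $P^{1/2}$. By the Courant–Fischer theorem, $(\operatorname{rad}_i\mathcal E(P))^2$ is the $i$th largest eigenvalue of $P$.

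The next lemma is a form of the standard Dikin ellipsoid estimate. For its second assertion, compare [2, Lemma 1.2].

**Lemma 1.** *Let $p\in\mathcal N(\omega)$ have gap $g$, and let $\zeta_j$ be the maximum of $c_j-a_j^Ty'$ over $y'\in Q_g$. Then*
$$\frac{\theta_i}{n\omega}\le\frac{(\operatorname{rad}_i\Delta_g)^2}{g}\le16n\omega\,\theta_i,\qquad\frac{\zeta_j}{2n\omega}\le z_j\le\zeta_j .$$

*Proof.* If $y'\in Q_g$ has slack $z'$, then $x^Tz'=c^Tx+\varphi(y')\le2g$. Thus $x_j\zeta_j\le2g\le2n\omega x_jz_j$. Together with $y\in Q_g$, this gives the second assertion.

It also follows that $\sum_jx_j|a_j^Tw|\le4g$ for $w\in\Delta_g$. Therefore
$$w^TSw=\sum_j\frac{(x_ja_j^Tw)^2}{x_jz_j}\le16n\omega g .$$
Conversely, suppose $w^TSw\le g/(n\omega)$. Then $|a_j^Tw|\le z_j$ for all $j$, and $|\varphi(w)|=|x^TA^Tw|\le g$. Hence $y\pm w\in Q_{2g}$, and $2w\in\Delta_{2g}\subset2\Delta_g$. We have placed $\Delta_g$ between two multiples of $\mathcal E(S^{-1})$, and the first assertion follows. □

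## 3 An Upper Bound for a Fixed Weight Matrix

We use two classical facts about convex bodies in $\mathbb R^m$; see [10].

- A symmetric body lies between a centered ellipsoid $\mathcal E$ and $\sqrt m\,\mathcal E$ (John's theorem).
- A body $B$ with centroid $0$ satisfies $-B\subset mB$, and so $B-B\subset(m+1)B$.

Throughout this section,
$$\eta=\frac1{2(m+1)},\qquad K=\frac m\eta=2m(m+1).$$

### 3.1 Level Sets Between Critical Levels

For $J\subset\{1,\dots,n\}$, let $F_J=\{y\in Q:a_j^Ty=c_j\text{ for }j\in J\}$. A *critical level* is the minimum, or the finite maximum, of $\varphi$ on a nonempty face $F_J$ with $|J|\le k$. The empty set $J$ is allowed. There are at most $2\sum_{i\le k}\binom ni$ critical levels.

Fix $0<g_-<g_+$ such that $(g_-,g_+)$ contains no critical level. For $g\in[g_-,g_+]$ define
$$\Gamma_g=\Delta_{g_-}+\frac g{g_+}\Delta_{g_+}.$$
By (1), $\Gamma_g\subset2\Delta_g$. We seek a reverse inclusion on a large subspace. To find it, we single out the directions in which $\Delta_g$ has stayed nearly constant since $g_-$, and those in which it grows nearly linearly until $g_+$.

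**Lemma 2.** *For any norms $|\cdot|$ and $\|\cdot\|$ on $\mathbb R^m$, there is a subspace $U$ such that*
$$\|u\|\le K|u|\quad(u\in U),\qquad\min_{u\in U}|w-u|\le\eta\|w\|\quad(w\in\mathbb R^m).$$

*Proof.* By John's theorem there are Euclidean norms $e,e'$ with $|w|\le e(w)\le\sqrt m|w|$ and $\|w\|/\sqrt m\le e'(w)\le\|w\|$. Take a basis orthogonal for both. Let $U$ be spanned by the basis vectors on which $e'\le e/\eta$. This gives the first inequality. If $w'$ is the component of $w$ along the remaining basis vectors, then $|w'|\le e(w')\le\eta e'(w')\le\eta\|w\|$. □

Apply Lemma 2 with $|\cdot|=|\cdot|_g$. Let $U_g$ be the subspace obtained for $\|\cdot\|=|\cdot|_{g_-}$, and let $V_g$ be the one obtained for $\|\cdot\|=(g_+/g)|\cdot|_{g_+}$. If either subspace is small, the reverse inclusion holds in every direction.

**Lemma 3.** *We have $\Delta_g\subset2K^2\Gamma_g$ in each of the following cases:*

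*(a) $\dim U_g\le k-1$ and $g\ge2Kg_-$;*

*(b) $\dim V_g\le k$.*

*Proof.* Put $r=g_+/g$, and let $\bar y$ be the centroid of $Q_g$. Then $\bar y+2\eta\Delta_g\subset Q_g$. Call $y$ *deep* if $|y-\bar y|_g\le\eta$. A deep point lies in $Q_g$, and by Lemma 2 it satisfies
$$y+\Delta_{g_-}\subset Q_g+U_g,\qquad y+r^{-1}\Delta_{g_+}\subset Q_g+V_g.\tag{2}$$

(a) We claim that every deep $y$ lies in $(3/r)Q_{g_+}+U_g$. Consider the linear program
$$\max\{\alpha:\ \alpha y+u\in Q_{g_+},\ u\in U_g\}.$$
The pair $(0,0)$ is feasible. If the value is at least $r/3$, the claim follows by scaling.

Otherwise there is an optimal point $y'=\alpha y+u$ with $0\le\alpha<r/3$. By (1), $|u|_g\le|y'|_g+\alpha\le4r/3$. Hence
$$\varphi(y')\le\alpha g+g_-K|u|_g<\frac{g_+}3+\frac{2g_+}3=g_+ .$$
So the constraint $\varphi\le g_+$ is inactive.

The program has at most $k$ variables. By the optimality conditions and Carathéodory's theorem, there are a set $J$ with $|J|\le k$ and multipliers $\xi_j\ge0$ such that $y'\in F_J$ and
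$$a=\sum_{j\in J}\xi_ja_j\quad\text{satisfies}\quad a^Ty=1,\quad a\perp U_g .$$
With $c'=\sum_J\xi_jc_j$, the inequality $a^T(\cdot)\le c'$ holds on $Q+U_g$, with equality on $F_J$.

The minimum of $\varphi$ on $F_J$ is a critical level below $g_+$, so it is at most $g_-$. Choose $y_0\in F_J\cap Q_{g_-}$. By (2), $y+y_0\in Q+U_g$. But $a^T(y+y_0)=1+c'$. This contradiction proves the claim.

Now let $w\in\Delta_g$, and apply the claim to $\bar y\pm\eta w$. Subtracting gives $2\eta w=w'+u$ with $w'\in(3/r)\Delta_{g_+}$ and $u\in U_g$. Since $|w'|_g\le3$, we have $|u|_g\le4$, and so $u\in4K\Delta_{g_-}$. Thus $w\in4K(m+1)\Gamma_g\subset2K^2\Gamma_g$.

(b) We claim that every deep $y$ lies in $Q_{g_-}+V_g$. Let $y'$ minimize $\varphi$ on $Q\cap(y+V_g)$, so that $\varphi(y')\le g$. Suppose that $\varphi(y')>g_-$.

This program also has at most $k$ variables. Hence there are a set $J$ with $|J|\le k$ and multipliers $\xi_j\ge0$ such that $y'\in F_J$ and the affine function
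$$\psi(v)=\varphi(v)-\sum_{j\in J}\xi_j(c_j-a_j^Tv)$$
is constant along $V_g$. We have $\psi\le\varphi$ on $Q$, with equality on $F_J$. In particular, $\psi(0)\le0$ and $\psi(y)=\varphi(y')>0$.

The supremum of $\varphi$ on $F_J$ exceeds $g_-$. It is therefore either infinite or a critical level that is at least $g_+$. In both cases some $y_1\in F_J$ has $\varphi(y_1)=g_+$. Then
$$\psi(y+y_1/r)=\psi(y)+\frac{\psi(y_1)-\psi(0)}r>g .$$
But (2) places $y+y_1/r$ in $Q_g+V_g$, where $\psi\le g$. This contradiction proves the claim.

For $w\in\Delta_g$ we obtain, as before, $2\eta w=w'+v$ with $w'\in\Delta_{g_-}$ and $v\in V_g$. Here $|v|_g\le2$, so $v\in(2K/r)\Delta_{g_+}$. Thus $w\in2K(m+1)\Gamma_g\subset2K^2\Gamma_g$. □

It remains to treat the case in which both subspaces are large. Taken at slightly different levels, they turn out to be independent.

**Theorem 2.** *Suppose $(g_-,g_+)$ contains no critical level. For every $g\in[g_-,g_+]$, there is a subspace $E$ of dimension at least $\min(m,2k+1)$ such that*
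$$\Gamma_g\subset2\Delta_g,\qquad\Delta_g\cap E\subset4K^4\,\Gamma_g .$$

*Proof.* The first inclusion was noted above. Put $h=2K^2g$. In the following three cases we may take $E=\mathbb R^m$.

- If $h>g_+$, then $\Delta_g\subset\Delta_{g_+}\subset2K^2\Gamma_g$.
- If $h\le g_+$ and $\dim U_h\le k-1$, then Lemma 3(a) gives $\Delta_g\subset\Delta_h\subset2K^2\Gamma_h\subset4K^4\Gamma_g$.
- If $\dim V_g\le k$, then Lemma 3(b) applies.

In the remaining case, $h\le g_+$, $\dim U_h\ge k$ and $\dim V_g\ge k+1$. Let $E=U_h+V_g$. For $w=u+v$ with $u\in U_h$ and $v\in V_g$, put
$$\alpha=|u|_{g_-},\qquad\beta=(g_+/g)|v|_{g_+}.$$
Lemma 2 and (1) give
$$\beta\le K|v|_g\le K(|w|_g+\alpha),\qquad\alpha\le K|u|_h\le K\Big(|w|_g+\frac\beta{2K^2}\Big).$$
Hence $\alpha\le(2K+1)|w|_g$ and $\beta\le4K^2|w|_g$. Taking $w=0$ shows that the sum is direct, so $\dim E\ge2k+1$. Taking $|w|_g\le1$ shows that $\Delta_g\cap E\subset4K^2\Gamma_g$. □

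### 3.2 Counting the Humps

Theorem 2 reduces the problem to a family built from two fixed matrices. The eigenvalues of such a family cannot stay near a threshold for long.

**Lemma 4.** *Let $P_-$ and $P_+$ be positive definite $m\times m$ matrices. Let $\tilde\theta_i(t)$ be the $i$th largest eigenvalue of $e^{-t}P_-+e^tP_+$. There is a continuous piecewise linear function $f_i$, with at most $2i$ pieces and odd integer slopes, such that $|\log\tilde\theta_i-f_i|\le\log K$.*

*Proof.* Let $\pi_i(t)$ be the $i$th elementary symmetric function of the eigenvalues, with $\pi_0=1$. By the Cauchy–Binet formula, $\pi_i$ is the sum of the squared $i\times i$ minors of $\big(e^{-t/2}P_-^{1/2}\ \ e^{t/2}P_+^{1/2}\big)$. Thus
$$\pi_i(t)=\sum_{l=0}^ic_{il}e^{(2l-i)t},\qquad c_{il}\ge0 .$$
Let $h_i(t)$ be the logarithm of the largest term. It has at most $i$ breakpoints, its slopes have the parity of $i$, and $0\le\log\pi_i-h_i\le\log(m+1)$.

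Every $i$-subset of indices contains an index that is at least $i$, so $\pi_i\le m\tilde\theta_i\pi_{i-1}$. Every $(i-1)$-subset omits an index that is at most $i$, so $i\pi_i\ge\tilde\theta_i\pi_{i-1}$. Therefore $f_i=h_i-h_{i-1}$ has the stated properties. □

*Proof of the upper bound in Theorem 1.* Let $p_0,\dots,p_{2H}$ form $H\ge1$ humps. The critical levels cut $[g(p_{2H}),g(p_0)]$ into at most $1+2\sum_{i\le k}\binom ni$ intervals. We bound the number of points $p_i$ whose gap lies in one such interval $[g_-,g_+]$.

Let $\mathcal E(P_-)$ and $\mathcal E(P_+)$ be the inscribed John ellipsoids of $\Delta_{g_-}$ and $\Delta_{g_+}/g_+$. Comparing support functions gives
$$\mathcal E(P_-+g^2P_+)\subset\Gamma_g\subset\sqrt{2m}\ \mathcal E(P_-+g^2P_+).$$

Since $2k\ge m-q$, the subspace $E$ of Theorem 2 has codimension at most $q-1$. It therefore meets every subspace of dimension $i+q-1$ in dimension at least $i$. Consequently,
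$$\operatorname{rad}_i\Gamma_g\le2\operatorname{rad}_i\Delta_g,\qquad\operatorname{rad}_{i+q-1}\Delta_g\le4K^4\operatorname{rad}_i\Gamma_g .$$
Put $C_1=32mK^8n\omega$. By Lemma 1, every point of $\mathcal N(\omega)$ with gap $e^t\in[g_-,g_+]$ satisfies
$$\tilde\theta_i(t)\le C_1\theta_i,\qquad\theta_{i+q-1}\le C_1\tilde\theta_i(t),\tag{3}$$
whenever the indices are at most $m$.

Let $L=\log(C_1K)$. Call $t$ *exceptional* if $|f_i(t)-\log\bar\theta|\le L$ for some $i$. All slopes in Lemma 4 have modulus at least $1$. So the exceptional set is a union of at most $m(m+1)$ intervals, each of length at most $2L$. Each contains at most $1+2L/\log\rho$ of the numbers $\log g(p_i)$.

The rest of $[\log g_-,\log g_+]$ consists of at most $m(m+1)+1$ intervals. On any one of them, each $\tilde\theta_i$ either stays above $C_1\bar\theta$ or stays below $\bar\theta/C_1$. Suppose that $\tilde\nu$ of them stay above. Then (3) gives
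$$\tilde\nu\le\nu\le\tilde\nu+q-1$$
throughout the interval. The interval cannot contain two consecutive points of the sequence. Since the gaps are monotone, it contains at most one point.

Finally, $m<n$ implies $L=O(\log(n\omega))$. Summing over all intervals proves the bound. □

## 4 Extremal Examples and Choices of the Weight Matrix

The *MINRES count* at a point is the number of iterations needed to reduce the $\mathcal M^{-1}$-norm of the residual by the factor $\tau$. We assume exact arithmetic, a zero initial guess and the worst right-hand side.

### 4.1 A Fixed Weight Matrix

Fix integers $k\ge1$, $N\ge2$ and $q\ge1$, and let $T$ be a large parameter. Put
$$\ell=q+2,\qquad\ell_j=\ell N^{k-j}\quad(0\le j\le k).$$
We describe the dual problem. It has $m=2k+q-1$ nonnegative variables,
$$u_0,\qquad u_j,\ v_j\quad(1\le j<k),\qquad s_1,\dots,s_q ,$$
and it minimizes their sum. Write $v_0=1$ and $u_k=s_1+\dots+s_q$. For $1\le j\le k$ and $0\le i\le N$, define
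$$R_{ji}=T^{-i\ell_j}u_{j-1}+T^{i\ell_j}v_{j-1},$$
and impose
$$u_j\le1+R_{ji}\quad(i\text{ even}),\qquad v_j\le1+T^{-\ell_j}R_{ji}\quad(i\text{ odd},\ j<k).\tag{4}$$
There are at most $m+k(N+1)$ inequalities, including the sign constraints. By repeating one inequality of (4), we reach any prescribed $n\ge m+k(N+1)$.

The vector $y$ is a rescaling of these variables. Its first $q$ coordinates are $y_i=T^{-i-1}s_i$. The others are the remaining variables multiplied by $T^{-\ell_0-\ell-1}$.

At the origin, exactly the $m$ sign constraints are active, and their multipliers are positive. Hence the optimal primal-dual pair is unique and nondegenerate, and both problems are strictly feasible.

For $0\le i\le N^k$, let *stage $i$* consist of the points of $\mathcal N(\omega)$ with gap $T^{2t}$, where $0\le t\le\ell_0$ and $|t-i\ell|\le1/2$.

**Theorem 3.** *Let $W=I$, and let $T$ be sufficiently large in terms of $n$, $\omega$ and $\tau$.*

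*(a) In every even stage, $\nu=0$ and the MINRES count is at most $2$.*

*(b) In every odd stage, $\nu=q$ and the MINRES count is at least $q+2$.*

*(c) Every polygonal path in $\mathcal N(\omega)$ from a gap of at least $T^{2\ell_0}$ to a gap of at most $1$ has a vertex in each stage $i$ with $0<i<N^k$.*

*Proof.* The constants implied by $\asymp$ and $\lesssim$ depend only on $n$ and $\omega$. Let $g=T^{2t}$ with $0\le t\le\ell_0$, and put
$$\delta_j=\operatorname{dist}(t,2\ell_j\mathbb Z),\qquad\hat u_j=T^{t+\delta_j},\qquad\hat v_j=T^{t-\delta_j},\qquad\delta=\delta_k .$$
Then $\hat u_0=g$ and $\hat v_0=1$, and all $\hat u_j,\hat v_j$ lie in $[1,g]$.

*The level sets.* At the values $\hat u_{j-1},\hat v_{j-1}$, the quantity $R_{ji}$ lies between $T^{t+|\delta_{j-1}-i\ell_j|}$ and twice that number. We have $0\le\delta_{j-1}\le N\ell_j$ and $\delta_{j-1}\equiv\pm t\pmod{2\ell_j}$. So the minimum of $|\delta_{j-1}-i\ell_j|$ is $\delta_j$ over even $i$, and $\ell_j-\delta_j$ over odd $i$. At these values, therefore,
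$$\hat u_j\le\min_{i\text{ even}}R_{ji}\le2\hat u_j,\qquad\hat v_j\le T^{-\ell_j}\min_{i\text{ odd}}R_{ji}\le2\hat v_j .$$

By induction on $j$, every point of $Q_g$ satisfies $u_j\lesssim\hat u_j$ and $v_j\lesssim\hat v_j$. Conversely, the values $\hat u_j,\hat v_j$, with $s_i=\hat u_k/q$, define a feasible point whose objective is at most $mg$. Dividing this point by $m$ gives a point of $Q_g$, by convexity. Its entries $s_i$ can be lowered independently to $0$ without leaving $Q_g$.

Thus, in the coordinates $y$, the body $\Delta_g$ contains a $q$-dimensional box with half-sides $\asymp T^{t+\delta-i-1}$, for $i\le q$. It is also contained in a box whose first $q$ half-sides have these orders and whose other half-sides are $T^{t-\ell-1}$. Lemma 1 now gives
$$\theta_i\asymp T^{2(\delta-i-1)}\quad(i\le q),\qquad\theta_i\lesssim T^{-2\ell-2}\quad(i>q).\tag{5}$$
All limits below are taken as $T\to\infty$, and are uniform over the stages.

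(a) Here $\delta\le1/2$, so all $\theta_i\to0$ and all $\lambda_i\to-1$. The residual polynomial $1-\lambda^2$ tends to zero on the spectrum.

(b) Here $\delta\ge q+3/2$. Hence $\theta_q\to\infty$, the ratios $\theta_i/\theta_{i+1}$ tend to infinity for $i<q$, and $\theta_i\to0$ for $i>q$. This gives $\nu=q$.

Consider the $q+2$ eigenvalues $\lambda_1,\dots,\lambda_{q+1},1$, and denote them by $\chi_1,\dots,\chi_{q+2}$. Their Lagrange weights at zero are
$$L_i=\prod_{j\ne i}\frac{\chi_j}{\chi_j-\chi_i}.$$
All ratios $\chi_i/\chi_j$ with $i\ne j$ stay away from $1$, and $\chi_1/\chi_j\to0$ for $j>1$. So $L_1\to1$, the other weights tend to $0$, and $\Lambda=\sum_i|L_i|\to1$.

Choose a unit right-hand side for $\mathcal M^{-1/2}\mathcal A\mathcal M^{-1/2}$ whose squared components along the corresponding eigenvectors are $|L_i|/\Lambda$. Let $\Pi$ be a polynomial of degree at most $q+1$ with $\Pi(0)=1$. By interpolation and the Cauchy–Schwarz inequality,
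$$1=\Big(\sum_iL_i\Pi(\chi_i)\Big)^2\le\Lambda^2\sum_i\frac{|L_i|}\Lambda\Pi(\chi_i)^2 .$$
The relative residual after $q+1$ iterations is therefore at least $1/\Lambda$, which exceeds $\tau$ for large $T$.

(c) Suppose that stage $i$ contains no vertex. Then one edge contains points $p_-,p,p_+$ with $t=i\ell-\frac12$, $i\ell$ and $i\ell+\frac12$, respectively. The gap is affine along the edge. Thus $p$ is a convex combination of $p_-$ and $p_+$ in which $p_+$ has weight at most $1/T$. Every coordinate $\xi$ of $x$ or $z$ therefore satisfies
$$\xi(p)\le\xi(p_-)+\xi(p_+)/T.\tag{6}$$

Let $j$ be the index of the constraint $s_1\ge0$. Lemma 1 gives $z_j\asymp T^{t+\delta}$. Since $x_jz_j\asymp g$, we also have $x_j\asymp T^{t-\delta}$. Take $\xi=z_j$ if $i$ is odd, and $\xi=x_j$ if $i$ is even. In both cases the right side of (6) is $\lesssim\xi(p)/T$. This is impossible for large $T$. □

*Proof of the lower bound in Theorem 1.* Apply Theorem 3 with $q$ replaced by $m-2k+1$, which equals $q$ or $q+1$. Take the central path points with $t=i\ell$, for $i=2\lfloor N^k/2\rfloor,\dots,1,0$. Successive gaps have ratio $T^{2\ell}$, which exceeds $\rho$ for large $T$. □

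For example, take $N=2$ and $q=2k+1$. We obtain an LP with $m=4k$ and $n=7k$ that has $2^{m/4-1}$ humps. Its MINRES count alternates between at most $2$ and at least $m/2+3$.

Part (c) follows the reasoning of [1]. It shows that a method whose steps stay in $\mathcal N(\omega)$ cannot step over the humps. Taking $q=1$ or $q=2$, it also shows that such a method can need $\Omega(n^{\lfloor m/2\rfloor})$ steps for fixed $m$.

### 4.2 Updating the Weight Matrix

We now let $W=\gamma I$ depend on the current point, using the statistics suggested in [9].

**Proposition 1.** *Let $1/\gamma$ be the maximum, the mean or the median of the diagonal of $D$. For all $k\ge1$, $N\ge2$, $q\ge1$, $\omega\ge1$ and $\tau\in(0,1)$, there is an LP with*
$$m=2k+q,\qquad n=2\big(m+k(N+1)\big)$$
*that has a unique nondegenerate optimum and satisfies conclusions (a)–(c) of Theorem 3.*

*Proof.* Add the variable $v_k\ge0$, scaled like the other $v_j$, and include it in the objective. Impose (4) also for odd $i$ and $j=k$. This gives $n/2$ inequalities. Add $n/2$ copies of the redundant inequality $v_k\ge-1$. The description of the level sets is unchanged, so (5) still holds for the eigenvalues of $S^{-1}$.

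Consider the $n/2+1$ lower bounds on $v_k$. For each of them, Lemma 1 gives $z_j\asymp T^{t-\delta}$, and hence
$$D_{jj}=\frac{z_j^2}{x_jz_j}\asymp T^{-2\delta}.$$

Multiply every other inequality by $\sigma>0$. This replaces its pair $(x_j,z_j)$ by $(x_j/\sigma,\sigma z_j)$. It preserves $Q$, $S$ and membership in $\mathcal N(\omega)$, and it multiplies $D_{jj}$ by $\sigma^2$. Before scaling, these entries satisfy $D_{jj}\le n\omega\zeta_j^2/g$, so they are bounded on the range $1\le g\le T^{2\ell_0}$. For small $\sigma$, the lower bounds on $v_k$ therefore supply the $n/2+1$ largest entries of $D$ throughout that range.

All three rules now give $\gamma\asymp T^{2\delta}$, and the eigenvalues of $S^{-1}W$ satisfy
$$\theta_i\asymp T^{2(2\delta-i-1)}\quad(i\le q),\qquad\theta_i\lesssim T^{-2}\quad(i>q).$$
These have the same limits as those used in (a) and (b). The proof of (c) is unaffected by the scaling. □

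Poor scaling is necessary here for the maximum rule. That rule gives $S\succeq\gamma AA^T$, and hence $\theta_1\le\sigma_{\min}(A)^{-2}$. Proposition 1 is therefore consistent with the flattening observed in [9].

## 5 Conclusions

Complete clustering of the augmentation-preconditioned spectrum need not mean that the final phase of an interior point method has begun. Even with a unique nondegenerate solution, the clustering can be gained and lost exponentially many times. A rule for switching preconditioners cannot in general assume that a two-iteration solve will be followed by others. For a fixed weight matrix, the recurrence is limited by a trade-off between height and frequency, with exponent $\lfloor(m-q+1)/2\rfloor$.

These are worst-case statements in exact arithmetic. Any example with $H$ humps has gaps spanning a factor of at least $\rho^{2H}$, and the data in our examples have a correspondingly large range. Our iteration counts refer to worst-case right-hand sides, which need not be the predictor or corrector right-hand sides. We have not determined whether the factor $\log n$ in Theorem 1 is needed when $\rho$ is constant.
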